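# An Exponential Tail Bound for the Storage Capacity of Multilayer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The storage capacity of a class of networks is the number of randomly labeled examples it can fit. It is a random variable, and what is known about its fluctuations depends on the architecture. For perceptrons there are concentration theorems. For networks with hidden layers there are predictions and bounds for its typical value but, to our knowledge, no published bound on the width of the transition around that value.

We ask *whether the capacity of a multilayer network stays within the square root of its mean, whatever the depth and whatever the constraints on the weights*. For Gaussian inputs we prove that it does, with a Bernstein-type tail. The result covers bias-free ReLU and threshold networks at any positive margin, and tree committee machines at zero margin. Its variance factor depends only on the margin and the rank of the first layer, and is optimal up to polynomial factors in these two parameters. As a consequence, at a fixed positive margin, bias-free classes of mean capacity $\mu$ have a sharp threshold whenever the rank is at most $(2-\epsilon)\log\mu/\log\log\mu$, and the constant $2$ cannot be improved. The main new tool replaces a family of low-rank homogeneous Lipschitz functions by convex majorants, at a dimension-free cost in their Gaussian supremum.

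**Keywords:** storage capacity, memorization, committee machines, ReLU networks, sharp thresholds, stability, tail bounds, Gaussian width.

## 1. Introduction

The ability to fit random labels is one of the oldest measures of the size of a hypothesis class. Cover (1965) determined it exactly for linear classifiers in $\mathbb R^N$: the number of stored examples has mean $2N$ and variance $2N$. Gardner (1988) predicted the effect of a margin, and Shcherbina and Tirozzi (2003) proved her formula for nonnegative margins. In both cases the set of solutions is convex.

Without convexity, even the existence of a sharp threshold is difficult. For the perceptron with binary weights it was proved by Xu (2021) and Nakajima and Sun (2023), building on Talagrand (1999). Much finer results are known for a symmetric variant (Altschuler, 2023a; Sah and Sawhney, 2023). For an arbitrary set of weights, Altschuler (2023b) showed that the best margin attainable on $m$ examples has variance $O(1/\log m)$. He also noted that thresholds in the margin are hard to compare with thresholds in the sample size.

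Networks with hidden layers have a literature of their own. Counting arguments, constructions and Gaussian comparison give bounds on their capacity (Baum, 1988; Mitchison and Durbin, 1989; Vershynin, 2020; Stojnic, 2024). The replica method predicts its value (Barkai et al., 1992; Engel et al., 1992; Baldassi et al., 2019; Annesi et al., 2024). This work therefore falls into two groups:

1. For *one layer*, it addresses both the location and the sharpness of the transition.
2. For *hidden layers*, it addresses the location, and gives no bound on the width.

The obstacle is geometric. A perceptron that fits several examples of one label also fits their average, so many constraints can be merged into one strong constraint. A network may fit each example with a different activation pattern. Moreover, one hidden unit may be frozen by the data while the others remain free. We will see that this can destroy the sharp threshold altogether.

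Our question is *which multilayer classes have a capacity concentrated within the square root of its mean, and with what constant*. Theorem 5 proves such a bound whenever the error regions depend on boundedly many directions and are star-shaped about a ball. The input dimension, the depth, the width of the later layers and the set of admissible weights play no role. Proposition 7 shows that the constant is nearly optimal and that the assumption on the shape cannot be dropped.

The proof has two ingredients: (*i*) a convex majorant theorem, which substitutes for the averaging of examples; and (*ii*) a bound on all moments of the change in capacity caused by removing one example.

The first ingredient uses an observation of Hua et al. (2026): a Gaussian vector conditioned on a softmax choice remains uniformly log-concave. The second has several predecessors. Exponential tails were derived from random sensitivities by Boucheron et al. (2003), and from the moment growth of removal sensitivities by Abou-Moustafa and Szepesvári (2019). Closest to our use are Aldous (1991), who related the concentration of a covering time to the last uncovered set, and the variance bounds for random $k$-SAT obtained by deleting one clause (OpenAI, 2026; see also Gamarnik, 2026). Arguments of this kind need to know that a solution set which one constraint might destroy will soon be destroyed anyway. Our main work is to prove this for networks.

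## 2. Setup and Notations

The examples $Z_i=(X_i,Y_i)$ are i.i.d., with $X_i$ standard Gaussian in $\mathbb R^N$ and $Y_i$ an independent uniform sign. A hypothesis $\theta$ in a nonempty class $\mathcal H$ is described by two closed *error regions* $\mathcal E_{\theta,y}\subset\mathbb R^N$, $y=\pm1$. It *fits* $(x,y)$ if $x\notin\mathcal E_{\theta,y}$. For example, a real-valued network $f_\theta$ at *margin* $\kappa$ has $\mathcal E_{\theta,y}=\{x:yf_\theta(x)\le\kappa\}$.

For $F\subset\mathcal H$, let $F_m$ be the set of members of $F$ that fit $Z_1,\dots,Z_m$, and let
$$T(F)=\min\{m\ge0:F_m=\emptyset\}.$$
We call $T=T(\mathcal H)$ the *capacity*, so that $T-1$ examples are stored, and we write $\mu=\mathbb ET$.

We may and do assume that $\mathcal H$ is countable. Indeed, for each $m$, the samples that can be fitted form a union of open sets in a second countable space, and countably many of these sets have the same union.

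Throughout, $|\cdot|$ is the Euclidean norm, $\mathbb B$ is the closed unit ball, $g$ is a standard Gaussian vector, and $C$ is an absolute constant that may change from line to line. We write
$$\omega(U)=\mathbb E\sup_{u\in U}\langle u,g\rangle,\qquad p_K(r)=\mathbb P(\chi^2_K\le r^2).$$

### 2.1 Gaussian Facts

We use four standard facts. For the first two see Boucheron et al. (2013). The third is due to Brascamp and Lieb (1976).

- **(G1)** If $\Psi$ is $\ell$-Lipschitz and $t>0$, each of the events $\pm(\Psi(g)-\mathbb E\Psi(g))\ge t$ has probability at most $e^{-t^2/(2\ell^2)}$.
- **(G2)** (Sudakov) A bounded set $U$ contains an $\varepsilon$-net of cardinality at most $\exp(C\omega(U)^2/\varepsilon^2)$.
- **(G3)** A density proportional to $e^{-|x|^2/2-V(x)}$, with $V$ smooth and convex, has covariance at most the identity.
- **(G4)** If $\Pi$ is an orthogonal projection of rank at most $K$, $z$ is in its range, and $0<\lambda\le1$, then
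$$\mathbb P(|\Pi g-z|\le\lambda r)\ge e^{-|z|^2/2}\lambda^Kp_K(r).$$

To obtain (G4), shift the Gaussian density by $z$, use the symmetry of the ball and $\cosh\ge1$, and then rescale by $\lambda$.

## 3. Notions of Regularity for Hypothesis Classes

We need two geometric notions and one probabilistic notion.

**Definition 1 (Rank).** A function $\varphi$ on $\mathbb R^N$ has *rank at most $K$* if $\varphi=\varphi\circ\Pi$ for an orthogonal projection $\Pi$ of rank at most $K$. The rank of a set is that of its indicator.

A network with $K$ units in its first hidden layer has rank at most $K$, whatever the later layers are.

**Definition 2 (Star-shaped set).** A set $\mathcal E$ is *star-shaped about the ball* $z+r\mathbb B$ if it contains this ball and every segment from a point of the ball to a point of $\mathcal E$.

Let $\mathcal G_K$ be the set of $1$-Lipschitz functions of rank at most $K$ that satisfy $\varphi(tx)=t\varphi(x)$ for $t\ge0$. The following standard description is proved in Appendix A.

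**Lemma 3.** Let $r>0$. A set $\mathcal E$ is closed, has rank at most $K$ and is star-shaped about $z+r\mathbb B$ if and only if $\mathcal E=\{x:\varphi(x-z)\le r\}$ for some $\varphi\in\mathcal G_K$.

For $F\subset\mathcal H$, define
$$q(F)=\mathbb P(F_1=\emptyset),\qquad h(F)=\mathbb ET(F).$$
These are the chance that one example eliminates all of $F$, and the expected lifetime of $F$.

**Definition 4 (Removal stability).** For $L\ge1$, the class $\mathcal H$ is *$L$-stable* if $h(\mathcal H)<\infty$ and
$$h(F)\le L\log\big(e/q(F)\big)\qquad\text{for all }F\subset\mathcal H\text{ with }q(F)>0 .$$

The bound $h(F)\le1/q(F)$ always holds, so the definition asks for an exponential improvement. Lemma 11 will show that this improvement controls the effect of removing an example.

## 4. Main Results

We make two assumptions, both on individual hypotheses.

**Assumption 1.** Every error region has rank at most $K$, where $K\ge1$.

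**Assumption 2.** There are $r\in(0,1]$ and $R\ge0$ such that every error region is star-shaped about a ball $z+r\mathbb B$ with $|z|\le R$.

The projection and the center may depend on the hypothesis and on the label. Both assumptions pass to subclasses, so they survive any constraint on the weights, such as quantization, sparsity or weight sharing. By Lemma 3, $1$-Lipschitz bias-free ReLU networks of rank at most $K$, at margin $\kappa\in(0,1]$, satisfy them with $r=\kappa$ and $R=0$. Section 7 gives further examples.

**Theorem 5 (Capacity tail bound).** Suppose that Assumptions 1 and 2 hold, and put
$$p=e^{-R^2/2}p_K(r),\qquad b=\frac{C\log^8(e/p)}{r^2\,p},$$
where $C$ is a sufficiently large absolute constant. Then $\mu\le bN$, $\operatorname{Var}(T)\le b\mu$, and for all $t>0$,
$$\mathbb P(|T-\mu|\ge t)\le2\exp\Big(-\frac{t^2}{b(\mu+t)}\Big).\tag{1}$$
In particular, for $\delta\in(0,1)$, with probability at least $1-\delta$,
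$$|T-\mu|\le\sqrt{b\mu\log(2/\delta)}+b\log(2/\delta).$$

The proof, given in Section 6, runs as follows. Suppose that one example eliminates $F$ with probability $q$. Then the functions that describe the error regions of $F$ have a Gaussian supremum of order at most $\sqrt{\log(e/q)}$. We majorize them by convex functions with nearly the same supremum. The sublevel sets of the majorants lie inside the error regions, and they form a family so simple that $O(\log(e/q))$ examples hit all of them. Hence the class is stable, and (1) follows.

For comparison, we restate the one-layer result mentioned in the introduction.

**Theorem 6 (Nakajima and Sun, 2023; Xu, 2021, for Bernoulli inputs).** For the perceptron with weights in $N^{-1/2}\{\pm1\}^N$, there is a sequence $\alpha_N$ such that $T/N-\alpha_N\to0$ in probability.

Theorem 5 allows hidden layers and arbitrary weight sets. It also measures the window in terms of $\mu$, so it remains informative for classes whose capacity is far below $N$. On the other hand, Nakajima and Sun treat non-Gaussian inputs and one-dimensional error regions that are not star-shaped, which we do not.

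The factor $1/p$ grows quickly with $K$, and one may suspect that it comes from the proof. The next result shows that it is necessary.

**Proposition 7 (Optimality).** Fix $\kappa\in(0,1]$. There are finite classes of $1$-Lipschitz ReLU networks, in suitable input dimensions, with the following properties.

(a) For every $K\ge3$, there are bias-free classes of rank at most $K$, at margin $\kappa$, with arbitrarily large $\mu$ and
$$\operatorname{Var}(T)\ge\frac{\kappa^2}{6K\,p_K(\kappa)}\,\mu .$$

(b) There is a sequence of bias-free classes of rank at most $K\to\infty$, at margin $\kappa$, for which $\log\mu=(\frac12+o(1))K\log K$ and $T/\mu$ converges in law to a standard exponential variable.

(c) The same limit law occurs, with $\mu\to\infty$, at rank at most $4$ if either biases are allowed or the margin is set to zero.

Since $\log(e/p_K(\kappa))\le CK\log(2K/\kappa)$, Theorem 5 and part (a) identify the best variance factor as $1/p_K(\kappa)$, up to a polynomial in $K/\kappa$. This is precise enough to locate the rank at which sharp thresholds can first fail.

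**Corollary 8 (Critical rank).** Fix $\kappa\in(0,1]$ and $\epsilon\in(0,1)$. Consider a sequence of classes of $1$-Lipschitz bias-free ReLU networks at margin $\kappa$, with $\mu\to\infty$. If their rank is at most
$$(2-\epsilon)\frac{\log\mu}{\log\log\mu},$$
then $T/\mu\to1$ in probability. The statement is false with $2+\epsilon$ in place of $2-\epsilon$.

Both results are proved in Appendix F.

## 5. Main Tools

### 5.1 Convex Majorants

Suppose that one vector must be chosen from each of many convex sets, with the aim of keeping their largest inner product with $g$ small. If the sets are low-dimensional, it helps very little to see $g$ before choosing.

**Lemma 9 (Selection).** Let $(D_i)$ be a countable nonempty family of nonempty compact convex subsets of $\mathbb B$, each contained in a subspace of dimension at most $K$. There are deterministic points $u_i\in D_i$ such that
$$\mathbb E\sup_i\langle u_i,g\rangle\le\mathbb E\sup_i\min_{u\in D_i}\langle u,g\rangle+\sqrt K .$$

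The proof is in Appendix B. A homogeneous Lipschitz function is a supremum of minima of linear functions, a representation known as an exhauster (Demyanov, 1999). In Appendix C we apply Lemma 9 to such a representation and obtain the following.

**Theorem 10 (Convex majorants).** Let $(\varphi_\theta)$ be a countable nonempty family in $\mathcal G_K$. There are nonempty sets $U_\theta\subset\mathbb B$, each contained in a subspace of dimension at most $K$, such that
$$\varphi_\theta(x)\le\sup_{u\in U_\theta}\langle u,x\rangle\quad\text{for all }\theta\text{ and }x,$$
and
$$\omega\Big(\bigcup_\theta U_\theta\Big)\le\mathbb E\sup_\theta\varphi_\theta(g)+\sqrt K .$$

The theorem does not say that the first-layer weights have small width, which may be false. For instance, the functions $\min(|x_1|,\langle w,x\rangle)$, $|w|=1$, have a Gaussian supremum below $1$ although $w$ is free. Their common majorant $|x_1|$ ignores the free unit. Theorem 10 finds such a description for every family.

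### 5.2 An Exponential Tail Bound for $T$

Let $Z_0$ be an extra example. For nonempty $F\subset\mathcal H$, let $F^0$ be the set of members of $F$ that fit $Z_0$. The expected lifetime gained by removing $Z_0$ is
$$\Delta_F=h(F)-h(F^0).$$
In the worst case this is the entire lifetime $h(F)$. Its moments, however, do not grow with $h(F)$.

**Lemma 11.** Let $\mathcal H$ be $L$-stable and put $M=L\log(eL)$. For every nonempty $F\subset\mathcal H$, we have $\Delta_F\ge0$, $\mathbb E\Delta_F=1$, and
$$\mathbb E\Delta_F^{\,j}\le\tfrac32\,j!\,(2M)^{j-1}\qquad\text{for all integers }j\ge2 .$$

This is Bernstein's moment condition. A martingale argument turns it into a tail bound.

**Lemma 12.** If $\mathcal H$ is $L$-stable, then $\operatorname{Var}(T)\le6M\mu$, and (1) holds with $16M$ in place of $b$.

The two lemmas are proved in Appendices D and E.

## 6. Proof of Theorem 5

By Lemma 12, our task is to prove stability. The main step is the following statement about hitting convex sets. Put $\Lambda=\log(10eK/p)$.

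**Lemma 13.** Let $(U_\theta)$ be a countable family of nonempty subsets of $\mathbb B$, each contained in a subspace of dimension at most $K$. Let $|z_\theta|\le R$ and $W\ge\max\{1+R,\ \omega(\bigcup_\theta U_\theta)\}$. There is an integer
$$m\le\frac{CK^5\Lambda W^2}{r^2p}$$
such that, with probability at least $1/2$, for every $\theta$ there is $i\le m$ with $\sup_{u\in U_\theta}\langle u,X_i-z_\theta\rangle\le r$.

We pass to a net and count the examples on which the approximation is poor, as is done for hyperplane tessellations by Dirksen and Mendelson (2021). Replace each $U_\theta$ by its closure and let $U=\bigcup_\theta U_\theta$. This does not change the width. Set
$$\eta=\frac r{4K^2},\qquad\varepsilon=\frac\eta{4\sqrt\Lambda},\qquad s=r-2K\eta=r\Big(1-\frac1{2K}\Big).$$

Let $\mathcal N\subset U$ be an $\varepsilon$-net given by (G2). Let $V=(U-U)\cap\varepsilon\mathbb B$, so that $\omega(V)\le2W$.

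For each subspace spanned by $K$ points of $\mathcal N$, with repetitions allowed, fix an $\varepsilon$-net of its centered ball of radius $R$, consisting of at most $(1+2R/\varepsilon)^K$ points of that ball. Let $\mathcal P$ be the set of pairs $(\Pi,z)$ in which $\Pi$ projects onto such a subspace and $z$ belongs to its net. Since $W\ge1+R$,
$$\log|\mathcal P|\le C_0KW^2/\varepsilon^2$$
for an absolute constant $C_0$. Choose
$$k=\lceil(4C_0+8)W^2/\varepsilon^2\rceil,\qquad m=\lceil4Kk/p\rceil .$$
This $m$ obeys the bound in Lemma 13.

Fix $\theta$. The case $U_\theta=\{0\}$ is trivial. Otherwise, choose a basis $u_1,\dots,u_d\in U_\theta$ of the span of $U_\theta$ whose parallelepiped has maximal volume. Here $d\le K$. By Cramer's rule, each $u\in U_\theta$ equals $\sum_jc_ju_j$ with all $|c_j|\le1$.

Write $u_j=u_j'+v_j$ with $u_j'\in\mathcal N$ and $v_j\in V$. Take $(\Pi,z)\in\mathcal P$ such that $\Pi$ projects onto the span of the $u'_j$ and $|\Pi z_\theta-z|\le\varepsilon$. The vector $\sum_jc_ju_j'$ lies in the range of $\Pi$ and has norm at most $1+K\varepsilon$. Hence, for every $x$,
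$$\sup_{u\in U_\theta}\langle u,x-z_\theta\rangle\le\mathrm I+\mathrm{II}+\mathrm{III},\tag{2}$$
where
$$\mathrm I=(1+K\varepsilon)|\Pi x-z|,\qquad\mathrm{II}=\sum_{j\le d}|\langle v_j,x\rangle|,\qquad\mathrm{III}=(1+K\varepsilon)\varepsilon+K\varepsilon R .$$
We show that Term I is small at many examples and Term II is large at few. Term III is deterministic.

### 6.1 Upper Bounding Term I

**Lemma 14.** With probability at least $3/4$, for every $(\Pi,z)\in\mathcal P$, at least $Kk$ indices $i\le m$ satisfy $|\Pi X_i-z|\le s$.

*Proof.* By (G4), each index qualifies with probability at least $(1-\frac1{2K})^Kp\ge p/2$. The count is therefore binomial with mean at least $2Kk$. By the Chernoff bound it is below $Kk$ with probability at most $e^{-Kk/4}$. Our choice of $k$ gives $|\mathcal P|e^{-Kk/4}\le e^{-2}<1/4$. ∎

At these indices, $\mathrm I\le s+K\varepsilon$.

### 6.2 Upper Bounding Term II

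**Lemma 15.** With probability at least $3/4$, for every $v\in V$, fewer than $k$ indices $i\le m$ satisfy $|\langle v,X_i\rangle|>\eta$.

*Proof.* If the conclusion fails, there are a set $J$ of $k$ indices and signs $\sigma_i$ such that
$$\sup_{v\in V}\Big\langle v,\ k^{-1/2}\sum_{i\in J}\sigma_iX_i\Big\rangle>\eta\sqrt k .$$
For fixed $J$ and signs, the left side is an $\varepsilon$-Lipschitz function of a standard Gaussian vector. Its mean is at most $2W\le\eta\sqrt k/2$, because $\eta\ge4\varepsilon$ and $\sqrt k\ge W/\varepsilon$. By (G1), the inequality has probability at most
$$\exp\big(-\eta^2k/(8\varepsilon^2)\big)=e^{-2\Lambda k}.$$
Since $m\le5Kk/p$, there are at most $(2em/k)^k\le e^{\Lambda k}$ choices of $J$ and signs. The total probability is at most $e^{-\Lambda k}<1/4$. ∎

On this event, for every $\theta$, we have $\mathrm{II}\le K\eta$ at all but at most $K(k-1)$ indices.

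### 6.3 Upper Bounding Term III

Since $K\varepsilon\le1$, we have $\mathrm{III}\le K\varepsilon(2+R)$. Also $\Lambda\ge3+R^2/2$, which gives $4\sqrt\Lambda\ge3+R$ and so $\varepsilon(3+R)\le\eta$.

With probability at least $1/2$, the events of Lemmas 14 and 15 both hold. As $Kk>K(k-1)$, every $\theta$ then has an index at which both bounds apply. At that index the right side of (2) is at most
$$s+K\eta+K\varepsilon(3+R)\le s+2K\eta=r .$$
This proves Lemma 13. ∎

### 6.4 Completing the Proof

Let $F\subset\mathcal H$ be nonempty, with $q=q(F)>0$. For at least one label $y$,
$$\mathbb P(g\in\mathcal E_{\theta,y}\text{ for all }\theta\in F)\ge q .$$
By Lemma 3, write $\mathcal E_{\theta,y}=\{x:\varphi_\theta(x-z_\theta)\le r\}$ with $\varphi_\theta\in\mathcal G_K$ and $|z_\theta|\le R$. The function $\Psi=\sup_{\theta\in F}\varphi_\theta$ is $1$-Lipschitz, and $\mathbb P(\Psi(g)\le1+R)\ge q$. Thus (G1) gives
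$$\mathbb E\Psi(g)\le1+R+\sqrt{2\log(1/q)} .$$

Take the sets $U_\theta$ from Theorem 10, and apply Lemma 13 with
$$W=1+R+\sqrt K+\sqrt{2\log(1/q)} .$$
Any $x$ with $\sup_{u\in U_\theta}\langle u,x-z_\theta\rangle\le r$ lies in $\mathcal E_{\theta,y}$. So a batch of $m$ examples with label $y$ eliminates $F$ with probability at least $1/2$. Successive batches are independent, and on average it takes $2m$ examples to collect one. Since the inputs are independent of the labels, $h(F)\le4m$.

We have $p\le e^{-R^2/2}p_1(r)^K\le e^{-R^2/2}(0.8r)^K$. Hence each of $K$, $R^2$, $\log(1/r)$ and $\Lambda$ is at most $C\log(e/p)$. In particular $W^2\le C\log(e/p)\log(e/q)$, and
$$h(F)\le L\log(e/q),\qquad L=\frac{C\log^7(e/p)}{r^2p}.$$

To bound $h(\mathcal H)$, fix either label. Let $\Pi_\theta$ be the projection associated with $\varphi_\theta$, so that $\varphi_\theta(x)\le|\Pi_\theta x|$. Repeat the batch argument with $U_\theta=\Pi_\theta\mathbb B$ and $W=1+R+\sqrt N$. After enlarging $C$, this gives $\mu\le LN<\infty$.

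Thus $\mathcal H$ is $L$-stable. Since $\log(eL)\le C\log(e/p)$, Lemma 12 completes the proof. ∎

## 7. Example (Application to ReLU and Threshold Networks)

We verify Assumption 2 for three families of rank at most $K$. In each of them, any or all of the weights may be trained, over any set.

**(A) Robust memorization.** Let $c:\mathbb R^N\to\{-1,0,1\}$ be a nonconstant classifier of rank at most $K$, with $c(tx)=c(x)$ for $t>0$. Examples are signs of bias-free ReLU networks of any depth, fully connected committee machines, and parity machines. No bound on the weights is imposed. Say that $c$ fits $(x,y)$ if
$$\operatorname{dist}(x,\{c\ne y\})>\kappa,$$
where $\kappa>0$. For a linear classifier this is the usual margin. The distance to a nonempty cone of rank at most $K$ belongs to $\mathcal G_K$. Lemma 3 therefore gives $r=\min(\kappa,1)$ and $R=0$.

**(B) Output margin, with biases.** Let $f$ be continuous, of rank at most $K$, and equal at each point to one of finitely many affine maps $\langle a,\cdot\rangle+a_0$ with $|a|\le1$ and $|a_0|\le\kappa-r$. This describes a $1$-Lipschitz ReLU network whose accumulated bias stays below the margin $\kappa$.

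For $v\in r\mathbb B$ we have $yf(v)\le\kappa$. For any $x$, consider
$$t\mapsto\frac{yf(v+t(x-v))-\kappa}t,\qquad0<t\le1 .$$
This function is continuous and piecewise of the form $\alpha+\beta/t$ with $\beta\le0$, so it is nondecreasing. If $yf(x)\le\kappa$, it is therefore nonpositive throughout. Assumption 2 holds with $R=0$.

**(C) Zero margin.** Let $w_1,\dots,w_K$ be unit vectors whose Gram matrix has smallest eigenvalue at least $\lambda>0$. In a tree architecture their supports are disjoint, so $\lambda=1$. The committee machine fits $(x,y)$ if more than half of the numbers $y\langle w_j,x\rangle$ are positive. Its ReLU version fits $(x,y)$ if $y\sum_ja_j\langle w_j,x\rangle_+>0$.

Put $\sigma_j=y$ in the first case, and choose signs with $\sigma_jya_j\ge0$ in the second. In both cases the error region is a closed cone that is preserved by adding any vector of
$$\{v:\sigma_j\langle w_j,v\rangle\le0\text{ for all }j\}.$$
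It is therefore star-shaped about every ball in this set. The equations $\sigma_j\langle w_j,z\rangle=-1$ have a solution with $|z|\le\sqrt{K/\lambda}$, and $z+\mathbb B$ is such a ball. So $r=1$ and $R=\sqrt{K/\lambda}$.

**Corollary 16.** Let $\mathcal H$ be any class of type (A), (B) or (C). There is $b$, depending only on $K$ and the relevant parameter $\kappa$, $r$ or $\lambda$, such that
$$\operatorname{Var}(T)\le b\mu\le b^2N .$$
For $\epsilon\in(0,1)$, the probability that $\mathcal H$ fits $m$ examples is at least $1-2e^{-\epsilon^2\mu/(2b)}$ if $m\le(1-\epsilon)\mu$, and at most $2e^{-\epsilon^2\mu/(2b)}$ if $m\ge(1+\epsilon)\mu$.

This follows from Theorem 5 with $t=\epsilon\mu$.

## 8. Concluding Remarks

For a large family of multilayer networks, the capacity fluctuates by at most the square root of its mean, as in Cover's theorem. The worst-case price of the hidden layers is essentially the reciprocal of a Gaussian small-ball probability. It depends on the rank of the first layer and not on the size of the layers above it.

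Our results do not compute $\mu$, and the lower bounds concern specially built classes, so a particular architecture may fluctuate less. Unconstrained fully connected networks at zero margin are not covered. By Proposition 7(c), a result for ReLU networks at zero margin must use some property of the weight set. It would also be interesting to find an analogue of Theorem 10 for Bernoulli inputs, where log-concavity is unavailable.

## Appendix A. Proof of Lemma 3

Translation preserves rank, so assume $z=0$.

Let $\mathcal E=\{\varphi\le r\}$ with $\varphi\in\mathcal G_K$. This set is closed, has rank at most $K$ and contains $r\mathbb B$. For $a\in\mathcal E$, $v\in r\mathbb B$ and $t\in[0,1]$,
$$\varphi(ta+(1-t)v)\le t\varphi(a)+(1-t)|v|\le r .$$

Conversely, given $\mathcal E$, set $\varphi(x)=r\inf\{t>0:x\in t\mathcal E\}$. This function is finite, positively homogeneous and of rank at most $K$. Since $\mathcal E$ is closed and star-shaped about $0$, we have $\mathcal E=\{\varphi\le r\}$.

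If $x\in t\mathcal E$ and $v\ne0$, then $(x+v)/(t+|v|/r)$ is a convex combination of $x/t\in\mathcal E$ and $rv/|v|\in r\mathbb B$. It therefore lies in $\mathcal E$, and $\varphi(x+v)\le\varphi(x)+|v|$ follows. ∎

## Appendix B. Proof of Lemma 9

Put $\ell_i(x)=\min_{u\in D_i}\langle u,x\rangle$, and let $\Pi_i$ project onto the span of $D_i$. Since $D_i\subset\mathbb B$,
$$|\ell_i(x)-\ell_i(x')|\le|\Pi_i(x-x')| .\tag{3}$$

First suppose that there are $n<\infty$ sets. For $\beta>0$, let $(u_i)$ minimize the smooth function
$$\beta^{-1}\,\mathbb E\log\sum_{i\le n}e^{\beta\langle u_i,g\rangle}$$
over the compact set $\prod_iD_i$. Define
$$\pi_i(x)=\frac{e^{\beta\langle u_i,x\rangle}}{\sum_je^{\beta\langle u_j,x\rangle}} .$$
Let $I$ be a random index with $\mathbb P(I=i\mid g)=\pi_i(g)$, and put $a_i=\mathbb E[g\mid I=i]$.

The gradient of the objective in $u_i$ is $\mathbb E[\pi_i(g)g]=\mathbb P(I=i)\,a_i$, and $\mathbb P(I=i)>0$. Since $D_i$ is convex, optimality gives
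$$\langle u_i,a_i\rangle=\ell_i(a_i).\tag{4}$$

Given $I=i$, the density of $g$ is proportional to $\pi_i(x)e^{-|x|^2/2}$, and $\log\pi_i$ is concave. This is the observation we take from Hua et al. (2026, Section 3). By (G3) and the Cauchy–Schwarz inequality,
$$\mathbb E\big[\,|\Pi_i(g-a_i)|\ \big|\ I=i\big]\le\sqrt K .\tag{5}$$
Combining (3), (4) and (5),
$$\mathbb E\langle u_I,g\rangle=\mathbb E\,\ell_I(a_I)\le\mathbb E\,\ell_I(g)+\sqrt K\le\mathbb E\max_i\ell_i(g)+\sqrt K .$$

The entropy of $(\pi_i(x))_i$ is at most $\log n$, so
$$\sum_i\pi_i(x)\langle u_i,x\rangle\ge\beta^{-1}\log\sum_ie^{\beta\langle u_i,x\rangle}-\frac{\log n}\beta\ge\max_i\langle u_i,x\rangle-\frac{\log n}\beta .$$
The lemma thus holds with an additional term $\beta^{-1}\log n$. Let $\beta\to\infty$ along a sequence on which the minimizers converge. This settles the finite case.

For an infinite family, let $A$ denote the right side of the claimed inequality. The sets
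$$\Big\{(u_i)\in\prod_iD_i:\ \mathbb E\max_{i\le n}\langle u_i,g\rangle\le A\Big\},\qquad n\ge1,$$
are nonempty, closed and decreasing in a compact space, so they have a common point. Monotone convergence shows that this point has the required property. ∎

## Appendix C. Proof of Theorem 10

Let $\varphi_\theta=\varphi_\theta\circ\Pi_\theta$, where $\Pi_\theta$ has rank at most $K$. For $x\in\mathbb Q^N$ define
$$D_{\theta,x}=\{u\in\Pi_\theta\mathbb B:\langle u,x\rangle\ge\varphi_\theta(x)\}.$$
This set is compact and convex. It is nonempty because $\varphi_\theta(x)\le|\Pi_\theta x|$.

For any $v\in\mathbb R^N$, the minimax theorem on the compact convex set $\Pi_\theta\mathbb B$ gives
$$\begin{aligned}\min_{u\in D_{\theta,x}}\langle u,v\rangle&=\min_{u\in\Pi_\theta\mathbb B}\ \sup_{\lambda\ge0}\ \{\langle u,v-\lambda x\rangle+\lambda\varphi_\theta(x)\}\\&=\sup_{\lambda\ge0}\ \{\varphi_\theta(\lambda x)-|\Pi_\theta(v-\lambda x)|\}\ \le\ \varphi_\theta(v).\end{aligned}$$
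The second line uses homogeneity and then the Lipschitz property.

Lemma 9 now yields points $u_{\theta,x}\in D_{\theta,x}$ with
$$\mathbb E\sup_{\theta,x}\langle u_{\theta,x},g\rangle\le\mathbb E\sup_\theta\varphi_\theta(g)+\sqrt K .$$
Let $U_\theta=\{u_{\theta,x}:x\in\mathbb Q^N\}$. The inequality $\varphi_\theta(x)\le\sup_{u\in U_\theta}\langle u,x\rangle$ holds for rational $x$ by construction. Both sides are $1$-Lipschitz, so it holds everywhere. ∎

## Appendix D. Proof of Lemma 11

Since $F^0\subset F$, we have $\Delta_F\ge0$. Conditioning on the first example gives $h(F)=1+\mathbb Eh(F^0)$, so $\mathbb E\Delta_F=1$.

Let $\tau=T(F^0)$. This is the first $m\ge0$ at which no member of $F_m$ fits $Z_0$, and it is a stopping time for the filtration generated by $Z_0,\dots,Z_m$. Put $\xi=h(F_\tau)$. By the strong Markov property, $\xi$ is the conditional expectation of $T(F)-\tau$ given the past at time $\tau$. Hence $\Delta_F=\mathbb E[\xi\mid Z_0]$ and $\mathbb E\xi=1$. By Jensen's inequality it suffices to bound the moments of $\xi$.

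We claim that
$$\mathbb P(q(F_\tau)\le u)\le u\qquad\text{for }0<u<1 .\tag{6}$$
Condition on $Z_1,Z_2,\dots$. The sequence $q(F_m)$ is nondecreasing and eventually equals $1$. If it always exceeds $u$, the event is empty. Otherwise, let $m^*$ be the last index with $q(F_{m^*})\le u$. The event implies $\tau\le m^*$, which means that no member of $F_{m^*}$ fits $Z_0$. This has conditional probability $q(F_{m^*})\le u$, proving (6).

Stability and (6) give $\mathbb P(\xi>L(1+t))\le e^{-t}$ for $t\ge0$. Since $M=L(1+\log L)$, it follows that $\mathbb P(\xi>M+Lt)\le e^{-t}/L$. Therefore
$$\mathbb E(\xi-M)_+^j\le j!\,L^{j-1},\qquad\mathbb E\min(\xi,M)^j\le M^{j-1}\mathbb E\xi=M^{j-1}.$$
For $j\ge2$ we conclude that
$$\mathbb E\xi^j\le2^{j-1}(1+j!)M^{j-1}\le\tfrac32\,j!\,(2M)^{j-1}.\qquad∎$$

## Appendix E. Proof of Lemma 12

Consider the martingale
$$S_m=\mathbb E[T\mid Z_1,\dots,Z_m]=\min(m,T)+h(\mathcal H_m).$$
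It starts at $\mu$ and equals $T$ for $m\ge T$. On $\{T<m\}$, its $m$th increment is zero. On $\{T\ge m\}$, this increment has the conditional law of $1-\Delta_F$ with $F=\mathcal H_{m-1}$. By Lemma 11 and the orthogonality of the increments,
$$\operatorname{Var}(T)\le6M\sum_{m\ge1}\mathbb P(T\ge m)=6M\mu .$$

For $|\lambda|\le1/(8M)$, the inequality $\log x\le x-1$ and Lemma 11 give
$$\log\mathbb Ee^{\lambda(1-\Delta_F)}\le\sum_{j\ge2}\frac{|\lambda|^j\,\mathbb E\Delta_F^{\,j}}{j!}\le\frac{3M\lambda^2}{1-2M|\lambda|}\le4M\lambda^2 .$$
Hence $\exp\{\lambda(S_m-\mu)-4M\lambda^2\min(m,T)\}$ is a supermartingale. By Fatou's lemma,
$$\mathbb E\exp\{\lambda(T-\mu)-4M\lambda^2T\}\le1 .\tag{7}$$

Put $\lambda_0=t/(8M(\mu+t))$. The exponent in (7) is increasing in $T$ when $\lambda=\lambda_0$, and decreasing in $T$ when $\lambda=-\lambda_0$. On $\{T\ge\mu+t\}$ in the first case, and on $\{T\le\mu-t\}$ in the second, it is at least
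$$\lambda_0t-4M\lambda_0^2(\mu+t)=\frac{t^2}{16M(\mu+t)} .$$
Markov's inequality bounds the two tails. ∎

## Appendix F. Proofs of Proposition 7 and Corollary 8

All the examples come from one construction. Write the input as
$$x=(x',v,w)\in\mathbb R^d\times\mathbb R^n\times\mathbb R^{n'}.$$
Take a margin $\kappa\ge0$ and a $1$-Lipschitz function $\rho:\mathbb R^d\to[0,\infty)$ such that $\alpha=\mathbb P(\rho(g)\le\kappa)\in(0,1)$. For $j\le n$ and $l\le n'$, let $f_{j,l}(x)$ be the coordinate $w_l$ clipped to the interval
$$\big[\min(-\rho(x'),v_j),\ \max(\rho(x'),v_j)\big].$$
These functions are $1$-Lipschitz and have rank at most $d+2$. Maxima and minima can be computed by bias-free ReLU networks. Hence $f_{j,l}$ is a ReLU network whenever $\rho$ is, and it is bias-free whenever $\rho$ is.

Since the interval contains $0$,
$$yf_{j,l}(x)>\kappa\iff\max(\rho(x'),yv_j)>\kappa\ \text{ and }\ yw_l>\kappa .$$
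Thus $T=\min(T',T'')$, where $T'$ is the time by which every $j$ has violated the first condition, and $T''$ is the time by which every $l$ has violated the second. As $n'\to\infty$, $T''$ increases to infinity almost surely. So $T$ increases to $T'$, and its first two moments converge to those of $T'$.

Only examples with $\rho(x')\le\kappa$ matter for $T'$. The gaps between them are independent geometric variables with parameter $\alpha$. At each such example, every $j$ fails independently with probability $\Phi(\kappa)$, where $\Phi$ is the standard normal distribution function.

It follows that $T'$ is a sum of $\nu$ gaps, where $\nu$ is independent of the gaps and is the maximum of $n$ independent geometric variables with parameter $\Phi(\kappa)$. Hence
$$\mathbb ET'=\frac{\mathbb E\nu}\alpha,\qquad\operatorname{Var}(T')\ge\mathbb E\nu\,\frac{1-\alpha}{\alpha^2}=\frac{1-\alpha}\alpha\,\mathbb ET' .\tag{8}$$
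For $n=1$, $T'$ is geometric with parameter $\alpha\Phi(\kappa)$. In that case we take $n'$ so large that $\mathbb E(T'-T)\le1$. Then, as $\alpha\to0$, we have $\mu\sim1/(\alpha\Phi(\kappa))$, and $T/\mu$ converges in law to a standard exponential variable.

Finally, for $\kappa\in(0,1]$, bounding the Gaussian density on the ball of radius $\kappa$ gives
$$e^{-1/2}a_K\le p_K(\kappa)\le a_K,\qquad a_K=\frac{(\kappa^2/2)^{K/2}}{\Gamma(K/2+1)} .\tag{9}$$
Here $a_K=\kappa^2a_{K-2}/K$. For fixed $\kappa$, Stirling's formula gives
$$\log(1/p_K(\kappa))=(\tfrac12+o(1))K\log K.\tag{10}$$

*Part (a).* Take $d=K-2$. Let $\rho$ be the maximum of a finite symmetric set of unit linear forms. By approximating the Euclidean norm, we can make $\alpha$ as close as we wish to $p_{K-2}(\kappa)$. Since $p_{K-2}(\kappa)\le p_1(1)<0.69$, (9) gives
$$\frac{1-p_{K-2}(\kappa)}{p_{K-2}(\kappa)}\ge\frac{0.31\,e^{-1/2}\kappa^2}{K\,p_K(\kappa)}>\frac{\kappa^2}{6K\,p_K(\kappa)} .$$
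Now use (8). Taking $n$ large makes $\mathbb ET'$ as large as desired, and taking $n'$ large transfers the strict inequality to $T$.

*Part (b).* Use the same kind of $\rho$, with $p_{K-2}(\kappa)\le\alpha\le2p_{K-2}(\kappa)$, and take $n=1$. The claim follows from (10).

*Part (c).* Take $n=1$ and let $\gamma\downarrow0$. With biases, use $d=1$ and $\rho(x')=|x'|+\kappa-\gamma$. At margin zero, use $d=2$ and $\rho(x')=\frac12(|x_1'|-\gamma|x_2'|)_+$. In both cases $\alpha>0$ and $\alpha\to0$. ∎

*Proof of Corollary 8.* Apply Theorem 5 with $r=\kappa$, $R=0$ and $K=\lfloor(2-\epsilon)\log\mu/\log\log\mu\rfloor$. By (10), $\log b=(1-\epsilon/2+o(1))\log\mu$. Hence $\operatorname{Var}(T/\mu)\le b/\mu\to0$.

For the converse, the classes of Proposition 7(b) have $K=(2+o(1))\log\mu/\log\log\mu$, and their normalized capacity has a nondegenerate limit. ∎
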